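# A GENERIC REAL TWO-BODY INTERACTION IS DETERMINED BY FEW ENERGY LEVELS OF A LARGE FERMION SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real two-body Hamiltonian for $N$ fermions in $d$ orbitals, with no symmetry imposed. Let $p\approx d^4/8$ be the number of its parameters modulo rotations of the orbitals. Suppose that $d$ is sufficiently large and $60\le N\le d-60$. We prove that, for $H$ outside an algebraic hypersurface, any $3p$ of its $\binom dN$ eigenvalues determine it among all real two-body Hamiltonians. Uniqueness is up to an orthogonal change of orbitals and, when $d=2N$, the exchange of particles and holes. The positions of the given eigenvalues in the spectrum need not be known. Fewer than $p$ eigenvalues do not suffice.

## 1. Introduction

This paper concerns the following inverse eigenvalue problem.

Let $a_i^\dagger,a_i$ be the creation and annihilation operators for fermions in $d$ orbitals. Given some eigenvalues of

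$$H(c)=\sum_{i<j,\;k<l}c_{ij,kl}\,a_i^\dagger a_j^\dagger a_la_k\qquad\text{on }\Lambda^N\mathbb R^d, \tag{1.1}$$

find the real coefficients $c_{ij,kl}=c_{kl,ij}$.

Here $H(c)$ is symmetric of order $n=\binom dN$, and $c$ is symmetric of order $\nu=\binom d2$. We write $L$ for the space of matrices (1.1). Since the number of particles is fixed, $L$ also contains the constants and the real one-body Hamiltonians.

Problems of this kind arise when a nuclear shell model is fitted to measured energy levels (Brussaard and Glaudemans (1977)). Nocedal and Overton (1983) take this application as a motivation. They identify the usual fitting procedure with Newton's method, and they point out that often only part of the spectrum is available. They raise the question of uniqueness, but their analysis is local, as is that of Friedland, Nocedal and Overton (1987). It does not tell us whether a Hamiltonian which fits the data is the one that produced them.

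Two ambiguities are unavoidable. The group $O(d)$ of changes of orbital basis acts on $L$ and preserves the spectrum. When $d=2N$, so does the exchange $\tau$ of particles and holes, which is conjugation by the Hodge star. We call Hamiltonians related by these operations *equivalent*. The number of remaining parameters is

$$p=\tfrac12\nu(\nu+1)-\nu=\tfrac12\nu(\nu-1).$$

**Theorem 1.** *There is a constant $d_0$ with the following property. If $d\ge d_0$ and $60\le N\le d-60$, there is a nonzero polynomial $P$ on $L$ such that, whenever $P(H)\ne0$, the eigenvalues of $H$ are distinct and every $H'\in L$ having at least $3p$ eigenvalues in common with $H$ is equivalent to $H$.*

No assumption is made on $H'$, and the common eigenvalues may occupy different positions in the two spectra. For instance, the lowest $3p$ levels determine $H$, although at half filling the number of levels is exponential in $d$. The count is optimal to within the factor 3 (see Section 6).

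Global uniqueness often fails in linear inverse eigenvalue problems. The additive problem, for example, generically has $n!$ complex solutions (Friedland (1977)). The closest earlier work is that of Cotler, Penington and Ranard (2019), who conjectured that the entire spectrum determines a generic local spin Hamiltonian. They reduced this, for each size of system, to the existence of one suitable example, and they found an example numerically for a short translation-invariant chain. Their theorems do not treat fermions or partial spectra. We know of no earlier global uniqueness theorem for (1.1), even with all eigenvalues given.

The proof has three parts. In Section 3 we extract the coefficients from finite differences of the perturbation series at a diagonal Hamiltonian. This shows that local uniqueness fails only in codimension three. In Section 4 we deduce that a second solution, if it existed on an open set, could be continued over almost all of $L$ and would share the whole spectrum. In Section 5 we continue it to a diagonal Hamiltonian, where symmetry forces it to be equivalent to the first. The use of generic points and of small exceptional sets has precedents in rigidity theory; see Gortler, Healy and Thurston (2010) and, for unlabeled data, Gortler, Theran and Thurston (2019).

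The theorem is asymptotic: our $d_0$ is very large, and the number 60 has not been optimized. It concerns exact data and unrestricted real interactions. We do not treat bosons, noise, or the rotationally invariant subfamilies used in practical shell models.

## 2. Formulation of the Problem

Throughout, $d$ is large. After exchanging particles and holes we may assume $60\le N\le d/2$. Thus $n\ge\binom d{60}$, while $p\le d^4/8$. A subscript $\mathbb C$ denotes complexification. We put $G=O(d)/\{\pm I\}$, a group of dimension $\nu$, and give $L$ the trace inner product.

The basis of $\Lambda^N\mathbb R^d$ is indexed by *configurations*, that is, sets $S$ of $N$ orbitals. Let $z_m(S)\in\{0,1\}$ be the occupation of orbital $m$. The space $L$ is the orthogonal sum of three kinds of subspaces.

1. The space $D$ of diagonal matrices in $L$. It has dimension $\nu$, and we identify it with the polynomial functions of degree at most two in the occupations.
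2. A one-dimensional *double block* $\{ij,kl\}$ for any two disjoint pairs of orbitals. Its entry between $R\cup\{i,j\}$ and $R\cup\{k,l\}$ is $\pm x_{ij,kl}$.
3. A *single block* $\{i,k\}$ of dimension $d-2$ for any two orbitals. Its entry between $R\cup\{i\}$ and $R\cup\{k\}$ is $\pm x_{ik}(R)$, where $x_{ik}(R)=\sum_{m\in R}\alpha_m$ is an arbitrary affine function of the occupations of $R$.

The signs are those of the operators $a_i^\dagger a_j^\dagger a_la_k$ and $a_i^\dagger a_k$. The four or two orbitals naming a block are its *support*. The group $\Sigma$ of matrices $\sigma=\operatorname{diag}(\pm1)$ in $O(d)$ fixes $D$, and multiplies each block by the product of the $\sigma_i$ over its support.

For $E\in D_{\mathbb C}$, put $\Delta_{ik}(R)=E_{R\cup i}-E_{R\cup k}$. An infinitesimal rotation of the $(i,k)$ plane moves $E$ in the direction $\Delta_{ik}$ of the block $\{i,k\}$. Suppose that no $\Delta_{ik}$ is identically zero. Choose a complement to $\Delta_{ik}$ in each single block, the orthogonal one if $E$ is real. Let $X$ be the sum of these complements and the double blocks. Then

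$$K=D\oplus X \tag{2.1}$$

has dimension $p$ and is complementary to the tangent space of the orbit at $E$. For complex $E$ these spaces are understood over $\mathbb C$.

**Lemma 1.** (a) *If $c\neq0$, then $H(c)$ has rank at least $\binom{d-4}{N-2}>2p$.*

(b) *The subspace of $L$ fixed by an element $g\ne1$ of $G$ has codimension at least $\nu+3$.*

Proof: (a) Allow $c$ to be any element of $\operatorname{End}(\Lambda^2\mathbb C^d)$. Under $GL(d,\mathbb C)$ this space is the sum of three nonisomorphic irreducible modules. Their highest weight vectors act on $\Lambda^N$ as nonzero multiples of $I$, $a_1^\dagger a_d$ and $a_1^\dagger a_2^\dagger a_{d-1}a_d$, each of which has at least the stated rank. The elements of smaller rank form a closed invariant cone. If this cone were nonzero, it would contain a highest weight vector by Borel's fixed point theorem.

(b) A matrix representing $g$ has eigenvalues $\zeta_1,\dots,\zeta_d$ with, say, $\zeta_1\ne\zeta_2$. Since $\zeta_1\zeta_m\ne\zeta_2\zeta_m$ for $m\ge3$, any given number differs from at least $d-2$ of the $\nu$ eigenvalues of $\Lambda^2g$. The eigenvalues of $g$ on $L$ are the pairwise products of these. Hence at least $\nu(d-2)/2$ of them differ from 1. □

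Write $H\approx H'$ if the characteristic polynomials have a common factor of degree at least $n-2p$. This is a closed algebraic condition. For real matrices,

$$H\approx H'\quad\Longrightarrow\quad\|H'\|\le C\|H\|, \tag{2.2}$$

with $C$ depending only on $d$ and $N$. Otherwise a limit would give $0\approx H'\neq0$, contrary to Lemma 1(a).

Call $h\in L_{\mathbb C}$ *regular* if both of the following hold:

- its orbit has dimension $\nu$;
- after deleting any set of at most $6p$ of its simple eigenvalues, the differentials of the remaining simple eigenvalues span a space of dimension $p$.

That dimension cannot exceed $p$, since eigenvalues are constant on orbits. Let $B$ be the set of points which are not regular. It is closed and constructible, so it is an algebraic cone. It is invariant under $G$, and under $\tau$ when $d=2N$.

## 3. Local Uniqueness when $H$ is nearly diagonal

Fix a graph $\Gamma$ on the orbitals with all degrees equal to 401 or 402 and no cycles of length less than five. For large $d$ we may take disjoint copies of the incidence graph of the projective plane of order 401, some with one vertex deleted. Consider

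$$E=\sum_i\omega_iz_i+\sum_{ij\in\Gamma}w_{ij}z_iz_j. \tag{3.1}$$

Call $E$ *generic* if its parameters are algebraically independent over $\mathbb Q$. Call it *nearly generic* if this holds after omitting at most two *exceptional* parameters. In this section $E$ is nearly generic and possibly complex. No $\Delta_{ik}$ vanishes identically, so (2.1) is defined.

If $E_S$ is a simple eigenvalue, let $\lambda_S$ be its analytic continuation. For $y\in D_{\mathbb C}$ and $x\in X_{\mathbb C}$ the perturbation series (Kato (1966)) reads

$$\lambda_S(E+\epsilon^2y+\epsilon x)=E_S+\epsilon^2\big(y_S+q_S(x)\big)+\epsilon^3r_S(x)+O(\epsilon^4), \tag{3.2}$$

where

$$q_S(x)=\sum_{T\ne S}\frac{x_{ST}^2}{E_S-E_T},\qquad r_S(x)=\sum_{T,U\ne S}\frac{x_{ST}x_{TU}x_{US}}{(E_S-E_T)(E_S-E_U)}.$$

Fix any set of at most $6p$ *forbidden* configurations. Call $S$ *admissible* if it is not forbidden and $E_S$ is simple.

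**Lemma 2.** *Let $W$ be a set of at most 300 orbitals and let $b\le45$. There is a set $R$ of $N-b$ orbitals outside $W$ such that $R\cup Y$ is admissible for every $b$-element subset $Y$ of $W$.*

Proof: An equality $E_S=E_T$ with $S\ne T$ is a linear relation among the parameters, with coefficients $0,\pm1$. The rational relations form a space of dimension at most two, so at most eight such relations occur.

Each relation determines $S\setminus T$ and $T\setminus S$ through its $\omega$-coefficients. Choose an orbital $i$ in their union. The relation also determines $z_m(S)$ for every neighbor $m$ of $i$: if $m$ is not in that union, the coefficient of $w_{im}$ is $\pm z_m(S)$. For each relation choose a different such neighbor outside $W$, and prescribe the opposite occupation for it in $R$. Then every $E_{R\cup Y}$ is simple.

At least seven particles remain to be placed, so there are at least $\binom{d-308}{5}>6p$ choices of $R$. Each forbidden configuration excludes at most one. □

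We now define the finite differences. Choose two, four, five or six orbitals, called *centers*. A *system of probes* consists of seven disjoint pairs of neighbors of each center. No probe may be a center, be adjacent to a second center, or be joined to its center by an edge with exceptional parameter. The degrees of $\Gamma$ allow at least seven disjoint systems.

Fix the occupations of all other orbitals, which we call the *background*, and put one particle in each pair of probes. The resulting configurations form a cube. The alternating sum $\delta$ over an admissible cube is called a *test*.

The *couplings* of a system are the parameters $w$ joining its probes to their centers. Call a system *good* for a list of numbers if its couplings are algebraically independent over the field generated by those numbers. Among $j+1$ disjoint systems, at least one is good for any given $j$ numbers. Indeed, all their couplings together are independent over $\mathbb Q$, and adjoining $j$ numbers lowers the transcendence degree by at most $j$.

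**Lemma 3.** (a) *Every test annihilates $D_{\mathbb C}$. A closed path $S\to T\to S$ or $S\to T\to U\to S$ contributes to $\delta q$ or $\delta r$ only if each center is in the support of one of its steps. For $\delta q$ this also holds for the alternating sum over a face which retains five pairs at each center.*

(b) *Let $T$ and $U$ arise from $S$ by fixed changes of the centers, every center being changed in $T$ or in $U$. Put $\Delta_1=E_S-E_T$ and $\Delta_2=E_S-E_U$. Let $\Delta_1^0,\Delta_2^0$ be the values given by (3.1) with the probes empty. If the system is good for these two numbers, then $\delta(1/\Delta_1\Delta_2)\ne0$. If $T$ changes every center, then also $\delta(1/\Delta_1)\ne0$.*

Proof: (a) The first assertion holds because the cube has dimension greater than two.

Fix the sequence of moves in a path. Let $O$ be the union of their supports, and let $f$ be the number of steps in single blocks. Each orbital of $O$ is changed exactly twice. Hence $|O|+f=4$ for a path of length two, and $|O|+f=6$ for a path of length three.

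Whether the path can be traversed, and the product of its fermionic signs, depend only on the occupations in $O$. Its denominators depend only on the occupations in $O$ and at the neighbors of $O$. The remaining factor is a polynomial of degree at most $f$ in the occupations.

Suppose that a center is not in $O$. Since $\Gamma$ has no short cycles, each orbital of $O$ is equal or adjacent to at most one neighbor of that center. At least $f+1$ of its pairs therefore affect only the polynomial factor, and their differences annihilate it.

(b) Pair $s$ adds one of two signed couplings $b_s,b_s'$ to one or both denominators. The sign is the same in both. Regard the alternating sum as a rational function of the couplings, and differentiate it once with respect to every $b_s$. Only one vertex of the cube survives. Up to sign, the result is a combination, with positive coefficients, of monomials $\Delta_1^{-i}\Delta_2^{-j}$ of the same total degree. It is nonzero when all $b_s$ are equal and large. Thus the rational function is nonzero, and it does not vanish at the couplings of a good system. The same argument applies to $1/\Delta_1$. □

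For four centers, with $i,j$ occupied and $k,l$ empty, Lemma 3 gives

$$\delta q(x)=x_{ij,kl}^2\,\delta(1/\Delta_1). \tag{3.3}$$

For two centers, with $i$ occupied and $k$ empty, and for any face of dimension 12, it gives

$$\delta q(x)=\delta(x_{ik}^2/\Delta_{ik})+\text{a linear combination of squares of double coordinates}. \tag{3.4}$$

We include these face sums among the tests.

With five or six centers we have $\delta q=0$. We use three types of triangle, in which the digits stand for arbitrary distinct orbitals and list the occupied centers:

$$\text{(I)}\ \ 12\to34\to56\to12,\qquad\text{(II)}\ \ 123\to453\to426\to123,\qquad\text{(III)}\ \ 12\to34\to52\to12.$$

In each case only two of the three blocks can act on $S$. Hence the part of $\delta r$ which is trilinear in these blocks comes from the displayed path and its reverse. It equals

$$\pm2\,\delta\big(\text{product of the three block coordinates}/\Delta_1\Delta_2\big). \tag{3.5}$$

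Apply Lemma 2 to a set $W$ containing the centers and three disjoint systems. By Lemma 3(b), every double block has a test (3.3) with nonzero coefficient, and every triangle of type I has a test (3.5) with nonzero coefficient.

The single blocks require another lemma. Fix $\{i,k\}$ and write $\Delta=\Delta_{ik}$. Choose orbitals $m_0,m_1$ at which $\Delta$ has different coefficients, and seven disjoint systems avoiding them. On a cube, an affine function $u$ has the form $u(0)+\sum_{s=1}^{14}u_st_s$ with $t\in\{0,1\}^{14}$. Its *slope vector* $(u_s)$ depends only on the system. Let $\beta$ be the slope vector of $\Delta$. All its entries are nonzero.

A *special subspace* of the block consists of the functions whose slope vector, on one given system, lies in the span of $\beta$ and four given unit vectors. There are finitely many special subspaces. Each contains $\Delta$ and has codimension nine.

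**Lemma 4.** *Let $u,v$ be affine functions such that $\delta(uv/\Delta)=0$ for all the face tests in (3.4). Suppose either that $u=v$, or that no special subspace contains both $u$ and $v$. Then $u$ or $v$ is a multiple of $\Delta$.*

Proof: First consider one admissible cube whose system is good for $\Delta^0$. Then $\Delta(0),\beta_1,\dots,\beta_{14}$ are algebraically independent.

For $|I|=12$, let $\delta_I$ be the alternating sum over the face on which $t_s=0$ for $s\notin I$. The numbers $\delta_I(t_at_b/\Delta)$, $a<b$, form a square matrix of order 91. At the particular function $\Delta=1+\sum t_s$, this is a nonzero multiple of the inclusion matrix of 2-element sets in 12-element sets. That matrix is the adjacency matrix of the Kneser graph on the pairs from 14 points, with eigenvalues $66,-11,1$. Hence our matrix is nonsingular.

It follows that the functions $f$ of degree at most two with all $\delta_I(f/\Delta)=0$ form a space of dimension 15. They are therefore exactly the products of $\Delta$ with affine functions. After homogenizing with a variable $t_0$, we obtain an identity of quadratic forms

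$$uv-\Delta\ell=\sum_s\gamma_st_s(t_s-t_0)$$

with $\ell$ linear.

The left side has rank at most four, so at most four $\gamma_s$ are nonzero. The form $\Delta$ is linearly independent of $t_0$ and the corresponding $t_s$. If $\gamma\ne0$, the right side thus has rank at least two on the hyperplane $\Delta=0$, where it equals $uv$. Then $u\ne v$, and both are combinations of $\Delta$, $t_0$ and those $t_s$. This contradicts the hypothesis. Hence $\gamma=0$, and $u$ or $v$ is a multiple of $\Delta$ on the cube. When $u\neq v$ their slope vectors cannot both be multiples of $\beta$, so which alternative holds depends only on the system.

Now subtract multiples of $\Delta$ so that each of $u,v$ has equal coefficients at $m_0$ and $m_1$. Choose $m$ at which the coefficient of $u$ differs from its coefficient at $m_0$. If there is no such orbital, put $m=m_0$. Choose $m'$ in the same way for $v$.

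Apply Lemma 2 to the centers, all seven systems, and $m_0,m_1,m,m'$, with $b=16$. Consider the backgrounds obtained by occupying $R$, $i$ and one of $m_0,m_1,m,m'$. They give at most four numbers $\Delta^0$. At least five systems avoid $m,m'$, so one of them is good for all these numbers.

On the resulting parallel cubes one of our functions, say $u$, is a multiple of $\Delta$. The multiplier is the same on all of them, since it is determined by the slopes. Comparing the cubes for $m_0$ and $m_1$ shows that it is zero. Thus $u$ vanishes on all these cubes, and has the same coefficient at $m$ as at $m_0$. By the choice of $m$, it is constant, and hence zero. □

Let $Q_2(x)$ be the vector of all test values $\delta q(x)$. Let $Q_3(x)$ be the vector of values $\delta r(x)$ for the tests with five or six centers.

**Theorem 2.** *Under the assumptions on $d$ and $N$ in Section 2, $B$ has codimension at least three in $L_{\mathbb C}$.*

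Proof: Suppose that $B$ has a component of codimension at most two. This component is a cone, so it contains 0. Its inverse image in the parameter space of (3.1) is therefore nonempty and has codimension at most two. It consequently contains a nearly generic point $E$. We show that $B$ has codimension at least three at $E$.

Since $K$ is transverse to the orbit, we may work in $K_{\mathbb C}$. There are finitely many choices of forbidden set. It suffices to show, for each of them, that the admissible $\lambda_S$ have rank $p$ outside a set of codimension three.

We first claim that $(Q_2,Q_3)$ is an immersion outside a subset of $X_{\mathbb C}$ of codimension three. Take $x$ with no single component in a special subspace, and with at most two double coordinates equal to zero. Let $\dot x$ be in the kernel of the derivative.

By (3.3), $x_{ij,kl}\dot x_{ij,kl}=0$ for every double block. By (3.4) and Lemma 4, each $\dot x_{ik}$ is a multiple of $\Delta_{ik}$, and hence is zero.

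Suppose that $x_{12,34}=0$. Choose orbitals 5 and 6 outside the supports of all vanishing double coordinates, and take a test with nonzero coefficient for triangle I. Only three triangles contribute to it, one for each splitting of $\{3,4,5,6\}$ into two pairs. Every coordinate occurring in them, other than $x_{12,34}$, involves 5 or 6. Such a coordinate is nonzero, so its variation is zero. The derivative of the test is therefore a nonzero multiple of $\dot x_{12,34}$. Thus $\dot x=0$, proving the claim.

Next, an element of $D_{\mathbb C}$ which vanishes on all admissible configurations is zero. Indeed, Lemma 2 with $b=2$ shows that its second differences vanish, so that it is affine. The same lemma with $b=1$ shows that it is constant. Choose a linear left inverse $\ell$ for the restriction of $D_{\mathbb C}$ to admissible configurations.

At the point $E+\epsilon^2y+\epsilon x$, form

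$$F_\epsilon(y,x)=\big(\epsilon^{-2}\ell(\lambda-E),\ \epsilon^{-2}\delta\lambda,\ \epsilon^{-3}\delta'\lambda\big),$$

where $\delta$ runs over all tests and $\delta'$ over those with five or six centers. By (3.2), this extends holomorphically to $\epsilon=0$, with

$$F_0(y,x)=\big(y+\ell q(x),\,Q_2(x),\,Q_3(x)\big).$$

The set where $dF_0$ has rank less than $p$ has codimension at least three. By upper semicontinuity of fiber dimension, the same holds for $dF_\epsilon$ at $(y,x)=(0,0)$ when $\epsilon\ne0$ is small. For such $\epsilon$, the components of $F_\epsilon$ are affine functions of the admissible eigenvalues. This gives the required bound. □

**Theorem 3.** *Let $E$ in (3.1) be real and generic, and let $\mu$ be the restriction of $(\lambda_S)_S$ to a neighborhood of $E$ in $K_{\mathbb C}$.*

(a) *$E$ is an isolated point of $\mu^{-1}(\mu(E))$.*

(b) *Let $\Psi$ be a germ of analytic diffeomorphism of $K$ at $E$ which is the identity on $D$ and satisfies $\mu\circ\Psi=\mu$. Then $\Psi$ is the action of an element of $\Sigma$.*

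Proof: Forbid no configurations. Then all are admissible.

(a) By (3.3), (3.4) and Lemma 4 with $u=v$, the only complex zero of $Q_2$ is $x=0$. Thus $\|Q_2(x)\|$ is bounded below by a positive multiple of $\|x\|^2$. We have

$$\mu(E+y+x)-\mu(E)=y+q(x)+O\big(\|x\|^2(\|x\|+\|y\|)\big).$$

If this vanishes for small $x,y$, the tests give $x=0$, and then $y=0$.

(b) The derivative of $\mu$ at $E$ is the projection onto $D$. Hence the derivative of $\Psi$ preserves $X$. Let $J$ be its restriction to $X$. Applying (3.2) along $\Psi(E+\epsilon x)$ gives

$$Q_2(Jx)=Q_2(x),\qquad Q_3(Jx)=Q_3(x).$$

By (3.3), $J$ changes each double coordinate by a sign. If $x_{ik}$ lies in no special subspace, apply (3.4) and Lemma 4 to $u,v=(Jx)_{ik}\pm x_{ik}$. This gives $(Jx)_{ik}=\pm x_{ik}$. By linearity, $J$ multiplies every block by a fixed sign.

The product of these signs around a triangle is 1 whenever (3.5) is nonzero for some test. Lemma 3(b) supplies such tests for types I and II. For type III, compare two backgrounds which differ by moving a particle from $m'$ to $m$, where neither orbital is a center or adjacent to one. The denominators do not change, so the difference of the two expressions (3.5) is a nonzero multiple of

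$$x_{12,34}\,x_{34,25}\,(\alpha_m-\alpha_{m'}),$$

where the $\alpha$'s are the coefficients of $x_{15}$. The last factor vanishes on $\Delta_{15}$, so it is nonzero on its complement. Thus type III is covered too.

Consider the graph whose vertices are pairs of orbitals, adjacent when disjoint. It has diameter two, so its cycles are generated by those of length at most five. Any five vertices have a common neighbor, so its cycles are generated by triangles. By type I, the sign of $\{ij,kl\}$ is therefore $u_{ij}u_{kl}$ for some signs $u_{ij}$.

By type II, the product of the $u_{ij}$ around every hexagon of orbitals is 1. The same holds for quadrilaterals, since two paths of length two with common ends can be completed to hexagons by one path of length four. All triangles of orbitals thus have the same product. Replacing $u$ by $-u$ if necessary, we get $u_{ij}=\sigma_i\sigma_j$. Type III now shows that the sign of $\{i,k\}$ is $\sigma_i\sigma_k$.

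Consequently $\sigma^{-1}\Psi$ is tangent to the identity. It preserves $\mu$, whose fibers near $E$ have bounded cardinality by (a). Two of its iterates therefore agree identically, so it has finite order. A germ of finite order which is tangent to the identity is the identity. □

## 4. Continuation of a second solution when only some eigenvalues are given

We first describe a crossing of two diagonal entries. Any four of the linear forms $e\mapsto e_S$ on $D$ are independent. This is because, among at most four configurations, some product of at most two factors $z_m$ or $1-z_m$ is nonzero on exactly one. Hence the *walls* $e_S=e_T$ are distinct hyperplanes.

Let $e\in D$ lie on only one wall, $e_S=e_T$. For $h$ near $e$, project the basis vectors $S,T$ onto the invariant subspace of the two nearby eigenvalues, and orthonormalize them. In this basis $h$ is an analytic matrix

$$\begin{pmatrix}\theta+\xi&\eta\\ \eta&\theta-\xi\end{pmatrix},\qquad\text{with eigenvalues }\theta\pm\sqrt{\xi^2+\eta^2}. \tag{4.1}$$

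On $D$ we have $\xi=(h_S-h_T)/2$ and $\eta=0$. At $e$, the differential of $\eta$ is the $(S,T)$ entry. It is nonzero if $S$ and $T$ are *adjacent*, that is, if $|S\setminus T|=1$. The reflection in an orbital of $S\setminus T$ preserves $\xi$ and reverses $\eta$.

**Lemma 5.** *Suppose that the coefficients of $H\in L$ are algebraically independent over $\mathbb Q$. Then any $p$ of its eigenvalues are algebraically independent. If $H'\in L$ has at least $3p$ eigenvalues in common with $H$, then $H'\approx H$.*

Proof: The complement of the walls in $D_{\mathbb C}$ is connected, and on it the eigenvalues are labeled by configurations. For adjacent $S,T$, a small loop around $\xi=i\eta$ in (4.1) transposes their eigenvalues and fixes the others. These transpositions generate the symmetric group. Thus the characteristic polynomial of $H$ has the full symmetric Galois group over the field generated by the coefficients of $H$.

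By Theorem 2, the characteristic polynomials of members of $L_{\mathbb C}$ lie in a variety of dimension $p$, defined over $\mathbb Q$, and that of $H$ is a generic point of it. Some $p$ eigenvalues of $H$ are therefore independent. By symmetry, any $p$ are.

Suppose that exactly $m$ eigenvalues are common, with $3p\le m<n-2p$. Fix a set $I_0$ of $p$ eigenvalues of $H$. For each set $I\supset I_0$ of $m$ eigenvalues, some automorphism of $\mathbb C$ fixes $H$ and carries the common eigenvalues to $I$. It carries $H'$ to a member of $L_{\mathbb C}$ which shares exactly $I$ with $H$. We obtain $\binom{n-p}{m-p}$ different spectra on the variety

$$\det(h-\lambda)=0,\qquad\lambda\in I_0.$$

By Bézout's inequality (Heintz (1983)), $p$ equations of degree at most $n$ define a set with at most $n^p$ irreducible components. The spectrum is constant on each component. Indeed, the eigenvalues of any $h$ generate a field of transcendence degree at most $p$. On our variety they are thus algebraic over $\mathbb Q(I_0)$, and can take only countably many values. Hence

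$$n^p\ge\binom{n-p}{m-p}\ge\Big(\frac{n-p}{2p}\Big)^{2p}.$$

This is false, since $n\ge\binom d{60}$ and $p\le d^4/8$. □

Define

$$Z=\{H\in L:\ H\approx H'\text{ for some }H'\in B\cap L\},\qquad L^\circ=L\setminus Z.$$

Membership in $Z$ depends only on the spectrum. The set $Z$ is semialgebraic, and it is closed by (2.2).

**Lemma 6.** *$Z$ has codimension at least three. In particular, $L^\circ$ is connected and simply connected, and its intersection with any open ball is connected.*

Proof: The spectra of members of $B\cap L$ form a set of dimension at most $p-3$. For members with orbits of dimension $\nu$, this follows from Theorem 2. Any other member has a stabilizer containing a circle, and hence an element of order two. There are finitely many conjugacy classes of these in $G$, so the bound follows from Lemma 1(b).

A regular point of $Z$ has $p$ simple eigenvalues, with independent differentials, which occur in one of these spectra. It therefore lies in the inverse image, under a local submersion to $\mathbb R^p$, of a set of dimension at most $p-3$. The other points of $Z$ are in $B$. The topological assertions follow by general position. □

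Let $M$ be the set of $G$-orbits $[h]$ of regular real points. It is a Hausdorff analytic manifold of dimension $p$. Any $p$ simple eigenvalues with independent differentials provide a chart, because their level sets are locally the orbits.

**Lemma 7.** *Let $\varphi$ be an analytic map from a ball in $L^\circ$ to $M$, with $\varphi(h)\approx h$. Then $\varphi$ extends analytically to $L^\circ$ with the same property. The extension is invariant under $SO(d)$.*

Proof: Let $H\in L^\circ$ and $H'\approx H$, so that $H'$ is regular. Let $I_0$ be the set of numbers which are simple eigenvalues of both. It omits at most $4p$ simple eigenvalues of $H'$: at most $2p$ are absent from $H$, and at most $2p$ are multiple in $H$. Continue the eigenvalues in $I_0$ analytically, as $\lambda_s$ near $H$ and as $\lambda'_s$ near $H'$.

If $(h,h')$ is near $(H,H')$ and $h\approx h'$, then

$$\lambda_I(h)=\lambda'_I(h') \tag{4.2}$$

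for some $I\subset I_0$ omitting at most $2p$ elements. By regularity, $\lambda_I'$ embeds a neighborhood of $[H']$ in $M$ as an analytic submanifold. Choose a ball $U$ about $H$ so small that, for every such $I$, the set $\lambda_I(U)$ lies in a neighborhood where this submanifold is defined by analytic equations.

Consider an analytic germ $\psi$ at a point of $U$, with value close to $[H']$ and with $\psi(h)\approx h$. There are finitely many sets $I$, so one of them satisfies (4.2) identically for the germ. By the identity theorem, $\lambda_I$ maps all of $U$ into the corresponding submanifold. Hence $(\lambda_I')^{-1}\circ\lambda_I$ extends $\psi$ to $U$. The relation $\approx$ persists because it is algebraic.

Suppose that $\varphi$ has been continued along a path in $L^\circ$ up to, but not including, a point $H$. By (2.2), its values have a limit point $[H']$ with $H'\approx H$. The preceding paragraph continues it through $H$. Thus it continues along every path, and by Lemma 6 the result is single-valued.

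Taking $h=H$ in (4.2) shows that the orbits related to $H$ by $\approx$ form a discrete set. Since $SO(d)$ is connected, $\varphi$ is constant on its orbits. □

**Lemma 8.** *The map in Lemma 7 preserves the entire spectrum.*

Proof: The characteristic polynomials of $h$ and $\varphi(h)$ have analytic coefficients on $L^\circ$. Divide the first by their monic greatest common divisor over the field of meromorphic functions. The quotient $\rho_h$ has degree at most $2p$. Its coefficients are analytic, since rings of analytic germs are integrally closed. We must show that its degree is zero.

Near a point of $D$ lying on no wall, the roots of $\rho_h$ are the $\lambda_S(h)$ for $S$ in a certain set $\mathcal S$. By Lemma 6, this set is well defined and is constant on each chamber. We claim that it does not change across a wall, and that it contains both or neither of any two adjacent configurations. Since $|\mathcal S|<n$, the claim implies that $\mathcal S$ is empty.

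Take a small ball $U$ about a point $e$ lying on just one wall, and use (4.1). On the connected set $U\cap L^\circ$, each of the other eigenvalues is either always or never a root of $\rho_h$. Thus the number of roots among the two crossing eigenvalues is constant. Only the case of one root needs discussion. That root is $\theta+\zeta$, where $\zeta$ is analytic on $U\cap L^\circ$ and

$$\zeta^2=\xi^2+\eta^2.$$

The hypersurface $\{\xi=0\}\cap U$ remains connected after removal of $Z$. A reflection preserves it and reverses $\eta$. Hence $\xi=\eta=0$ at some point of $U\cap L^\circ$. There $\zeta=0$, and $\zeta^2\ge\xi^2$ forces $d\zeta\ne0$. The zero set of $\zeta$ is therefore locally a hypersurface, on which $\xi=\eta=0$.

By analyticity $\eta$ vanishes on all of $\{\xi=0\}\cap U$. So $\eta=\xi\eta_1$ with $\eta_1$ analytic, and

$$\zeta=\pm\,\xi\sqrt{1+\eta_1^2}$$

with a fixed sign. On $D$ we have $\eta_1=0$. The root is thus labeled by the same configuration on both sides of the wall. Moreover $d\eta(e)=0$, so $S$ and $T$ are not adjacent. This proves the claim. □

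## 5. Global Uniqueness

We need two published results.

**Extension theorem** (Scheja (1961)). *If $B'$ is an analytic subset of codimension at least three in a complex ball $U$, then holomorphic functions on $U\setminus B'$ extend to $U$, and $H^1(U\setminus B',\mathcal O)=0$.*

**Automorphisms of Johnson graphs** (see Jones (2005)). *Let $60\le N\le d/2$. A permutation of the $N$-element subsets of a $d$-element set which preserves adjacency is induced by a permutation of the set, possibly followed by complementation when $d=2N$.*

*For $d=2N+1$, adjoin a point 0, and identify $S$ with the partition into $S\cup\{0\}$ and its complement. A permutation preserving the relation "adjacent or disjoint" is then induced by a permutation of the $d+1$ points.*

**Proof of Theorem 1:** The matrices with a repeated eigenvalue lie in an algebraic hypersurface. Consider the set of $H$ which share at least $3p$ eigenvalues with an inequivalent $H'$. It is semialgebraic, so it suffices to prove that it has empty interior.

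Suppose otherwise. By semialgebraic selection (Bochnak, Coste and Roy (1998)), we can choose $H'$ analytically as a function of $H$ on a ball in $L^\circ$. Lemma 5 and continuity give $H'\approx H$ there. Lemmas 7 and 8 produce an analytic, $SO(d)$-invariant, spectrum-preserving map $\varphi:L^\circ\to M$. We will show that $\varphi(h)=[h]$ identically or $\varphi(h)=[\tau h]$ identically, which is a contradiction.

*Step 1. Extension across a diagonal matrix.* Take $E$ and $\mu$ as in Theorem 3. Choose $h_j\to E$ in $K\cap L^\circ$. After passing to a subsequence, representatives of $\varphi(h_j)$ converge to a matrix $H'$ with the spectrum of $E$. Label its eigenvalues so that their analytic continuation $\lambda'=(\lambda'_S)$ satisfies $\lambda'(H')=\mu(E)$.

By Theorem 3(a), $\mu$ is a proper finite map from a neighborhood $K_0$ of $E$ in $K_{\mathbb C}$ to a ball in $\mathbb C^n$. We may assume that $E$ is the only point of its fiber, and that the image is defined by holomorphic equations. Near $h_j$ we have $\lambda'\circ\varphi=\mu$. Thus $\varphi|_K$ is a local diffeomorphism onto an open subset of $M$. It follows that $\lambda'$ maps a real open set near $H'$ into $\mu(K_0)$. By the identity theorem it maps a whole complex ball $U$ about $H'$ into $\mu(K_0)$.

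The analytic set

$$B'=(B\cap U)\cup(\lambda')^{-1}\big(\mu(B\cap K_0)\big)$$

has codimension at least three, because $\lambda'$ has constant rank $p$ off $B$. Inverting $\varphi$ near $h_j$, for large $j$, gives a local solution $\Phi$ of

$$\mu\circ\Phi=\lambda'.$$

This solution continues along every path in $U\setminus B'$. Indeed, properness supplies a limit point in $K_0\setminus B$, where $\mu$ is a local embedding, and we argue as in Lemma 7. Since $U\setminus B'$ is simply connected, $\Phi$ is single-valued. It extends to $U$, and $\Phi(H')=E$. By analyticity it is real on real points, and

$$\varphi(\Phi(h))=[h]\qquad(h\in U\cap L^\circ).$$

On $U\setminus B'$ we have an exact sequence of trivial holomorphic bundles

$$0\longrightarrow\mathfrak{so}(d)_{\mathbb C}\longrightarrow L_{\mathbb C}\xrightarrow{\ d\Phi\ }K_{\mathbb C}\longrightarrow0,$$

whose first map is the infinitesimal action. By the extension theorem the sequence splits, and the splitting maps extend to $U$. It is therefore exact at $H'$ too.

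Thus $H'$ has finite stabilizer. If $K'$ is the orthogonal complement of the tangent space to its orbit, then $\Phi|_{K'}$ has a local analytic inverse $\Psi:(K,E)\to(K',H')$. We have

$$\lambda'\circ\Psi=\mu,\qquad\varphi(h)=[\Psi(h)]\quad(h\in K\cap L^\circ\text{ near }E). \tag{5.1}$$

*Step 2. The matrix $H'$ can be taken to be diagonal.* Let $\Sigma_0=\Sigma\cap SO(d)$. For $\sigma\in\Sigma_0$, the points $\Psi(\sigma h)$ and $\Psi(h)$ lie in one orbit. By the slice theorem for compact groups, they are related by the finite stabilizer of $H'$. By analyticity, a single element $g_\sigma$ satisfies

$$\Psi(\sigma h)=g_\sigma\Psi(h)$$

for all $h$ near $E$. It is unique by Lemma 1(b). So $\sigma\mapsto g_\sigma$ is a homomorphism, and $d\Psi$ identifies the actions of $\Sigma_0$ on $K$ and on $K'$.

The group $\Sigma_0$ is generated by the elements which reverse two orbitals. For such an element, $\Lambda^2\sigma$ has $2(d-2)$ eigenvalues $-1$, so its fixed space in $L$ has codimension at most $d^3$. The fixed space of $g_\sigma$ then has codimension at most $d^3+\nu$. On the other hand, if $g\in O(d)$ satisfies $g^2=\pm I$ and $\operatorname{tr}g=0$, then $\Lambda^2g$ is an involution with trace $\mp d/2$. Its fixed space in $L$ has codimension

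$$\tfrac14(\nu^2-d^2/4)>d^3+\nu.$$

Orthogonal matrices representing these $g_\sigma$ thus have nonzero trace. They square to $\pm I$ and commute up to sign. A square equal to $-I$, or an anticommuting pair, would force a zero trace. They are therefore commuting involutions. After changing the orbital basis for $H'$, they are all diagonal.

The subspace of $L$ fixed by all $g_\sigma$ is now the sum of $D$ and certain blocks. In the quotient by the tangent space of the orbit, $D$ contributes $\nu$ fixed dimensions, each fixed double block contributes one, and each fixed single block contributes $d-3$. But this quotient is isomorphic to $K$, whose fixed space is $D$. Hence no block is fixed. It follows that $H'\in D$ and that $\Psi$ maps $D$ to $D$.

*Step 3. The permutation of the diagonal.* By (5.1), there is a fixed permutation $\pi$ of the configurations such that

$$\Psi(e)_{\pi S}=e_S\qquad(e\in D\text{ near }E).$$

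Thus $\pi$ preserves the subspace $D\subset\mathbb R^n$ and commutes with the orthogonal projector onto it. By symmetry, the $(S,T)$ entry of this projector is a nonzero polynomial $\kappa$ of degree at most two in $j=|S\setminus T|-1$.

The projector reproduces the functions $j+1$ and $j(j+1)$ of $T$, which vanish at $T=S$. Hence $\kappa$ is orthogonal to 1 and $j$ for the hypergeometric weight

$$\binom{N-1}{j}\binom{d-N}{j+1},\qquad0\le j\le N-1.$$

It is therefore an orthogonal polynomial of degree two. The sum of its roots is twice the mean plus the ratio of the third central moment to the variance, namely

$$\frac{2(N-1)(d-N-1)}{d-1}+\frac{1-(d-2N)^2}{(d-1)(d-3)}=N-1+\frac{(d-2N-1)(N-2)}{d-3}. \tag{5.2}$$

For $j>0$, the equality $\kappa(j)=\kappa(0)$ holds only when $j$ equals (5.2). That number exceeds $N-1$ if $d\ge2N+2$, and it is not an integer if $d=2N$. In these cases $\pi$ preserves adjacency. It is thus induced by a permutation of orbitals, possibly with complementation when $d=2N$.

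If $d=2N+1$, then (5.2) equals $N-1$, and $\pi$ preserves the relation "adjacent or disjoint". We must exclude the possibility that it moves the added point 0. After permuting orbitals, we may assume in that case that it transposes 0 and 1. It then fixes every configuration containing 1, and sends any other configuration $T$ to the complement of $T\cup\{1\}$.

Take a test with five centers whose probes avoid the orbitals $1,2,3,4$, with $1,2$ occupied and $3,4$ empty. Let $x'$ be the element of the block $\{12,34\}$ with coordinate 1. The curve $\Psi^{-1}(H'+\epsilon x')$ is tangent to $X$, and $\delta q=0$. So (3.2) and (5.1) give

$$\delta\lambda'(H'+\epsilon x')=O(\epsilon^3).$$

Computed directly at $H'$, however, the coefficient of $\epsilon^2$ is

$$\delta\Big(\frac1{E_S-E_{\pi T}}\Big),\qquad T=(S\setminus\{1,2\})\cup\{3,4\}.$$

These denominators are pairwise nonproportional linear forms in the parameters of (3.1). Indeed, they all contain $\omega_1$ with coefficient 1, and the coefficients of the probes identify $S$. Their reciprocals are linearly independent, so the test is nonzero at a generic $E$. This contradiction excludes the additional permutations.

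*Step 4. Conclusion.* After permuting orbitals, and composing $\varphi$ with $\tau$ if necessary, we have $H'=E$ and $K'=K$, and $\Psi$ is the identity on $D$. Theorem 3(b) gives $\Psi\in\Sigma$. By (5.1) and invariance under $SO(d)$, we have $\varphi(h)=[h]$ on an open subset of $L^\circ$. Since $L^\circ$ is connected, this holds everywhere. The theorem is proved. □

## 6. Examples and a Numerical Consequence

The following examples show that restrictions of the kind made in Theorem 1 are needed.

**Example 1.** (Too few levels) At a generic $H$, fixing fewer than $p$ eigenvalues leaves a local family of dimension greater than $\nu$. This family contains Hamiltonians inequivalent to $H$. Thus $3p$ cannot be replaced by any number smaller than $p$.

**Example 2.** (Too few particles) If $2\le N\le4$ and $d$ is large, then $n<p$. Even the entire spectrum then fails to determine a generic $H$. Our proof does not settle the range $5\le N<60$.

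**Example 3.** (Exceptional Hamiltonians) The diagonal Hamiltonians

$$z_1\qquad\text{and}\qquad z_1+z_2z_3-z_1z_3$$

are both projections of rank $\binom{d-1}{N-1}$, so they have the same spectrum. The first is a one-body Hamiltonian and the second is not. Hence they are inequivalent, and the exceptional set in Theorem 1 is not empty.

We return finally to Newton's method. Let $d$ and $N$ be as in Theorem 1. By Lemma 5, for $H$ outside an algebraic hypersurface, every set of $p$ eigenvalues has independent differentials. Restrict (1.1) to a subspace of dimension $p$ through $H$ which is transverse to its orbit. Method I of Nocedal and Overton (1983), applied to any $p$ specified levels, then has a nonsingular Jacobian at $H$ and converges locally and quadratically. Theorem 1 adds a global test for the result. For generic $H$, any exact solution, however it was obtained, is equivalent to $H$ as soon as it reproduces $2p$ further levels.
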